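# Stochastic Proximal Steps at the Cost of Two Subgradients. Optimal Total Complexity under Finite Variance at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal gradient methods solve strongly convex composite problems with $\mathcal O(1/\epsilon)$ samples, even when the subgradients have finite variance only at the solution. This count treats each proximal step as free. We determine the total cost when the sampled nonsmooth terms are arbitrary convex functions, available only through values and subgradients. Let $T$ be the statistical complexity of the problem, and let $\Lambda$, the dimension times a logarithm, be its deterministic cutting plane complexity. Solving each proximal subproblem by cutting planes costs about $T\Lambda$ oracle calls. We give a method that needs $\mathcal O(T+\Lambda)$ calls, plus the usual initial phase, and we prove a matching lower bound. The method makes two calls per minibatch and $\mathcal O(\Lambda)$ further calls during the whole run. Those further calls cannot be spread evenly: every method that evaluates each sample a bounded number of times, minibatch SGD included, needs $\Omega(T\Lambda)$ calls.

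## 1 Introduction

We study the stochastic composite problem

$$
\min_{w\in\mathbb R^n}\;F(w):=\mathbb E[f(w;\xi)]+\mathbb E[h(w;\xi)],\tag{1}
$$

where $f(\cdot;\xi)$ is smooth, $f=\mathbb E f(\cdot;\xi)$ is $\sigma_f$-strongly convex, and $h(\cdot;\xi)$ is convex and nonsmooth. Examples include support vector machines, overlapping group lasso and graph trend filtering.

Pătrașcu, Păduraru and Irofti [1] analyzed the stochastic proximal gradient method with minibatches (SPG-M) for (1). Their bound on $\mathbb E\|w^k-w^*\|^2$ involves the noise only through $\Sigma^2$, the second moment of one suitable subgradient at the solution $w^*$. This can be far smaller than the uniform moment bound needed by SGD. For instance, let $h(w;\xi)=\lambda\|D_\xi w\|$ be an exact penalty. Increasing $\lambda$ changes neither $w^*$ nor $\Sigma$, whereas the uniform bound grows like $\lambda^2$.

Each SPG-M iteration, however, is a nonsmooth optimization problem. The total complexity estimate in [1] assumes access to the conjugates of $h(\cdot;\xi)$ and depends on a dual radius that $\Sigma$ does not control. The experiments in [1] also favor SPG-M over minibatch SGD. This leaves two questions. Does the rate governed by $\Sigma$ survive when the inner work is counted for general convex $h$? Could a better SGD-type method attain it without inner work?

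We answer both in terms of

$$
T=\frac{\Sigma^2}{\sigma_f^2\epsilon},\qquad
\Lambda=n\log\frac{7G}{\sigma_f\sqrt\epsilon},\qquad
\kappa=\frac{L_f}{\sigma_f}.
$$

Here $\epsilon$ is the target squared distance to $w^*$, $L_f$ is the smoothness constant, $r_0$ below bounds the initial distance, and $G$ bounds the slope of the *population* objective near $w^*$.

**Contributions.** $(i)$ We give a method that reaches accuracy $\epsilon$ with $K=\mathcal O(\kappa\log(100r_0^2/\epsilon)+T/N)$ minibatches of size $N$, the same order as with exact proximal steps. It evaluates minibatches at $2K+\mathcal O(\Lambda)$ points in expectation (Theorem 5). No moment condition is placed on the subgradients that the oracle returns.

$(ii)$ We prove that every randomized method making at most $q$ calls per sample needs $\Omega(T+\Lambda+T\Lambda/q)$ calls (Theorem 6).

$(iii)$ We match this bound for $q=1$ when the sampled functions are strongly convex (Theorem 7).

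In the range of Theorem 6, which essentially requires $G\ge 250\,n\sigma_f\sqrt\epsilon$, the optimal complexities are therefore as follows, up to universal constants.

| Use of a sample | Optimal number of calls | Upper bound valid for |
|---|---|---|
| evaluated once, or $\mathcal O(1)$ times | $(1+T)\,\Lambda$ | strongly convex $f(\cdot;\xi)$ |
| evaluated as often as needed | $T+\Lambda$ | $\kappa\le n$ |

Thus the advantage of proximal methods over SGD is real, and it can be obtained without a proximal oracle. What it requires is the freedom to stay with an occasional sample for a long time.

### 1.1 Previous work

For smooth samples, SGD needs a variance bound only at the optimum [2]. Recent instance-dependent results in the smooth case are given in [3]. For nonsmooth samples, the classical subgradient rates use moment bounds throughout the domain [4].

Stochastic proximal point and splitting methods are analyzed in [1, 5, 6, 7], and several of these works need moments only at the optimum. They assume that proximal maps are computed exactly or to a prescribed accuracy. The minibatch analysis [8], and the recent last-iterate analysis [9] of sampled regularizers, assume Lipschitz nonsmooth terms.

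The center of gravity method [10] minimizes a deterministic convex function with $\mathcal O(n\log(1/\epsilon))$ calls, which is optimal [11, 12]. Applying it to every proximal subproblem multiplies the number of samples by this factor. Stochastic cutting plane methods such as [13] average many samples at each center and assume uniformly bounded subgradients. To our knowledge, no earlier result makes the two costs additive under a moment condition at the optimum alone.

We borrow several ideas. Playing the mean of an exponentially weighted density goes back to online learning [14]. Null and serious steps come from bundle methods [15], and spending the weight of one sample gradually resembles [16]. The lower bound combines the nested construction of [11, 12] with a rarely informative oracle, as in [17]. Theorem 7 uses a curved surrogate loss in the spirit of [18]. The main new ingredient is the amortized inequality of Theorem 3.

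### 1.2 Preliminaries and notations

We write $t_\pm=\max\{\pm t,0\}$. For a minibatch $I$, the functions $f(\cdot;I)$ and $h(\cdot;I)$ are the averages over $I$. All maps are assumed measurable, and $f$ and $h=\mathbb E h(\cdot;\xi)$ are finite.

**Assumption 1.**

1. Each $f(\cdot;\xi)$ is convex with $L_f$-Lipschitz gradient, and $f$ is $\sigma_f$-strongly convex. Each $h(\cdot;\xi):\mathbb R^n\to\mathbb R$ is convex.
2. There is a selection $g^*(\xi)\in\partial h(w^*;\xi)$ such that $\zeta(\xi)=\nabla f(w^*;\xi)+g^*(\xi)$ satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\Sigma^2$, with $\Sigma>0$.
3. We have $\|w^0-w^*\|\le r_0$, and $F(w)-F(w^*)\le G\|w-w^*\|$ whenever $\|w-w^*\|\le\sqrt\epsilon$. We enlarge the constants if needed so that $r_0\ge\sqrt\epsilon$ and $G\ge\sigma_f r_0$.

Conditions 1 and 2 are the setting of [1], with convexity of $f(\cdot;\xi)$ made explicit. Condition 3 always holds for some $r_0$ and $G$. We put

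$$
\chi=\frac{G}{\sigma_f\sqrt\epsilon}\ge\frac{r_0}{\sqrt\epsilon}\ge1,\qquad\text{so that}\qquad \Lambda=n\log(7\chi)\ge n.
$$

A *call* on a sample $\xi$ at a point $w$ returns $\nabla f(w;\xi)$, $h(w;\xi)$ and some element of $\partial h(w;\xi)$. A *minibatch call* does this for $N$ samples at one point. Methods know the constants in Assumption 1 and learn about samples only through calls. We count calls. As is customary for the center of gravity method, integrals of explicitly known densities are computed exactly and are not charged.

**Lemma 2 (known facts).** *Let $\rho$ be a log-concave probability density with mean $w$.*

*(a) Its marginals are log-concave, and every closed half-space containing $w$ has mass at least $1/e$ [19].*

*(b) If $\rho\propto e^{-U}$ with $U$ $\beta$-strongly convex, its covariance is at most $\beta^{-1}I_n$ [20]. Moreover, every density $\rho'$ with mean $w'$ satisfies $\mathrm{KL}(\rho'\|\rho)\ge\frac\beta2\|w'-w\|^2$.*

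*(c) If $X\ge0$ has a log-concave density and $X'$ is exponential with the same mean, then $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every convex $\varphi$ [21].*

The second claim in (b) follows from the first. Applying the covariance bound to linear tilts of $\rho$ gives $\log\mathbb E_\rho e^{\langle v,u-w\rangle}\le\|v\|^2/(2\beta)$, and the variational formula for KL gives the claim.

Let $y$ be a centered real log-concave variable, and let $\omega=\mathbb Ey_+=\mathbb Ey_-$. By (a), its conditional mean given $y>0$ is at most $e\omega$, and the same holds for $-y$. Hence (c) gives

$$
\mathbb Ey_\pm^{\,j}\le j!\,\omega\,(e\omega)^{j-1},\qquad j\ge1.\tag{2}
$$

Summing the exponential series, we obtain

$$
\mathbb Ee^{-y}\le1+\frac{2e\omega^2}{1-e\omega}\le1+6\omega^2\qquad\text{if }\omega\le\tfrac1{50}.\tag{3}
$$

## 2 Stochastic Proximal Centroid Method with Minibatches

The method maintains a log-concave density, and its iterate is the mean of that density. It uses a routine $\mathrm{Model}(\rho,\Phi)$, defined in Section 2.1, that returns a convex piecewise affine minorant of $\Phi$.

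**Stochastic Proximal Centroid method with Minibatches (SPC-M).** Let $\beta_0=\Lambda/r_0^2$ and $\rho_0(u)\propto\exp(-\frac{\beta_0}2\|u-w^0\|^2)$. Given stepsizes $\mu_k>0$, for $k=0,\dots,K-1$:

1. Let $w^k$ be the mean of $\rho_k$, and draw $N$ fresh independent samples $I^k$.
2. Set $a_k=\mu_k\beta_k$ and
$$
\Phi_k(u)=\langle\nabla f(w^k;I^k),u-w^k\rangle+h(u;I^k),\qquad m_k=\mathrm{Model}(\rho_k,a_k\Phi_k).
$$
3. Update
$$
\rho_{k+1}(u)\propto\rho_k(u)\exp\Big(-m_k(u)-\frac{\sigma_fa_k}{2}\|u-w^k\|^2\Big),\qquad\beta_{k+1}=\beta_k+\sigma_fa_k.
$$

Return $\bar w=\sum_k a_kw^k\big/\sum_k a_k$.

By induction, $-\log\rho_k$ is $\beta_k$-strongly convex. If $\rho_k$ were Gaussian with precision $\beta_k$, the mode of $\rho_ke^{-a_k\Phi_k}$ would be exactly the SPG-M update with stepsize $\mu_k$. Keeping the whole density lets later iterations profit from the cuts found earlier.

### 2.1 Complexity per iteration

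Fix a density $\rho\propto e^{-U}$ with mean $w$, where $U$ is $\beta$-strongly convex, and fix a finite convex function $\Phi$. A call at $z$ yields a cut $\ell_z(u)=\Phi(z)+\langle g_z,u-z\rangle\le\Phi(u)$. For convex $m$, define

$$
V(m)=-\log\mathbb E_\rho e^{-m},\qquad\rho[m]=e^{V(m)-m}\rho .
$$

**Routine $\mathrm{Model}(\rho,\Phi)$.** Start with $s=0$ and $m=0$. While $s<1$, perform the following *pass*.

1. Let $z$ be the mean of $\rho[m]$, and call the oracle at $z$.
2. *Null step.* If $s\Phi(z)\ge\mathbb E_{\rho[m]}m+1$, replace $m$ by $\max\{m,s\ell_z\}$.
3. *Serious step.* Otherwise, set
$$
\omega=\mathbb E_{\rho[m]}\langle g_z,u-z\rangle_+,\qquad\alpha=\min\Big\{1-s,\frac1{50\omega}\Big\}.
$$
Let $z'$ be the mean of the density proportional to $\langle g_z,u-z\rangle_-\,\rho[m](u)$, and call the oracle at $z'$. Replace $m$ by $m+\alpha\max\{\ell_z,\ell_{z'}\}$ and $s$ by $s+\alpha$.

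Return $m$. If $g_z=0$ in a serious step, take $z'=z$ and $\alpha=1-s$.

Throughout the routine, $m$ is convex and $m\le s\Phi$. Each pass makes at most two calls. The first pass is a serious step with $z=w$, so in SPC-M its first call also supplies $\nabla f(w^k;I^k)$.

One execution can be long. The next theorem shows that every additional pass is paid for by an increase of $V$.

**Theorem 3.** *The routine stops after a finite number $J$ of passes and returns a convex $m\le\Phi$. For every affine function $\lambda\le\Phi$, with slope $\gamma$,*

$$
V(m)\ge\lambda(w)-3000\,\frac{\|\gamma\|^2}{\beta}+\frac{J-1}{1000}.\tag{4}
$$

Maximizing over $\lambda$ turns the first two terms into $\min_z\{\Phi(z)+\frac{\beta}{12000}\|z-w\|^2\}$, the optimal value of a proximal subproblem. The routine certifies this value without having to locate the proximal point.

*Proof.* Let $\nu=\|\gamma\|/\sqrt\beta$. We follow the quantity $W=V(m)-s\lambda(w)$, which starts at zero.

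**Null steps.** Consider the log-concave function $\rho(u)e^{-t}\mathbf 1\{t\ge m(u)\}$ on $\mathbb R^{n+1}$. Its total mass is $e^{-V(m)}$, and its centroid is $(z,\mathbb E_{\rho[m]}m+1)$. The step removes the half-space $\{t\le s\ell_z(u)\}$, which contains the centroid. By Lemma 2(a), $W$ increases by at least $\log\frac e{e-1}>\frac1{250}$.

**Serious steps.** Put $D=\sqrt\beta\|z-w\|$. The null step test has failed, so Lemma 2(b) gives

$$
V(m)=\mathbb E_{\rho[m]}m+\mathrm{KL}(\rho[m]\,\|\,\rho)\ge s\Phi(z)-1+\tfrac12D^2 .
$$

Since $\Phi(z)\ge\lambda(w)-\nu D$ and $s\le1$, just before the step we have

$$
W\ge\tfrac12D^2-\nu D-1.\tag{5}
$$

We next bound the change in $W$. Suppose $g_z\ne0$, and write

$$
y=\alpha\langle g_z,u-z\rangle,\qquad \ell=\max\{\ell_z,\ell_{z'}\},\qquad v=\min\{\Phi(z),\Phi(z')\}.
$$

Under $\rho[m]$, the variable $y$ is centered and log-concave, with $\mathbb Ey_\pm=\alpha\omega\le1/50$.

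We have $\alpha(\ell-v)\ge y$ everywhere. We also have $\ell\ge v$ on the set $H=\{u:\langle g_{z'},u-z'\rangle\ge0\}$. Because $e^{-y}\ge1+y_-$ when $y<0$, it follows that

$$
e^{-\alpha(\ell-v)}\le e^{-y}-y_-\mathbf 1_H .
$$

The density proportional to $y_-\rho[m]$ is log-concave and has mean $z'\in H$. Lemma 2(a) therefore gives $\mathbb E[y_-\mathbf 1_H]\ge\alpha\omega/e$. Together with (3),

$$
\mathbb E_{\rho[m]}e^{-\alpha(\ell-v)}\le1+6(\alpha\omega)^2-\frac{\alpha\omega}{e}\le1-\frac{\alpha\omega}5 .
$$

Thus $V$ increases by at least $\alpha v+\alpha\omega/5$.

For a unit vector $\theta$, Cauchy–Schwarz, (2) and Lemma 2(b) give

$$
\langle\theta,z'-z\rangle=\frac{\mathbb E[y_-\langle\theta,u-z\rangle]}{\mathbb Ey_-}\le\sqrt{\frac{2e}\beta}\le\frac3{\sqrt\beta}.
$$

Hence $v\ge\lambda(w)-\nu(D+3)$, and the step changes $W$ by at least

$$
\frac{\alpha\omega}5-\alpha\nu(D+3).\tag{6}
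$$

When $g_z=0$, the bound (6) is immediate.

**Summation.** Call a pass *full* if it is a null step or a serious step with $\alpha\omega=1/50$. A pass that is not full ends the routine. After any positive number of passes, let $P$ be the number of full passes so far, and let $D_*$ be the largest $D$ among the serious steps so far.

The weights $\alpha$ sum to at most one. Summing the increments from the start gives

$$
W\ge\frac P{250}-\nu(D_*+3).
$$

Starting instead from (5), at the step that attains $D_*$, gives

$$
W\ge\tfrac12D_*^2-\nu D_*-1-\nu(D_*+3).
$$

Combine these two inequalities with weights $0.999$ and $0.001$, and use

$$
\frac{D_*^2}{2000}-1.001\,\nu D_*\ge-502\nu^2,\qquad 3\nu\le0.001+2250\nu^2 .
$$

For $P\ge1$ this yields

$$
W\ge0.003996P-0.002-2752\nu^2\ge\frac P{1000}-3000\nu^2.\tag{7}
$$

For any fixed ball $B$, the inequality $m\le s\Phi$ implies $V(m)\le\sup_B|\Phi|-\log\rho(B)$. So $W$ is bounded above, and (7) forces termination. At termination $s=1$ and $P\ge J-1$, which proves (4) when $P\ge1$.

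If $P=0$, there is a single pass, with $z=w$ and $\alpha=1$. By (6), $W\ge\omega/5-3\nu$. By $m\ge\ell_w$ and (3), also $W\ge-6\omega^2$. The first bound gives $W\ge0$ when $\omega\ge15\nu$. The second gives $W\ge-1350\nu^2$ otherwise. Hence (4) holds in this case too. ∎

## 3 Iteration complexity in expectation

Let $J_k$ be the number of passes at iteration $k$, and let $d_k=w^k-w^*$. A single inequality controls both the error and the inner work. The reason is that the unnormalized mass of $\rho_k$ cannot fall below the mass of a small cube around $w^*$.

**Theorem 4.** *Let Assumption 1 hold, and let the stepsizes be deterministic with $\mu_k\le1/(24000L_f)$. Then*

$$
\frac{\sigma_f}4\sum_{k<K}a_k\,\mathbb E\|d_k\|^2+\frac1{1000}\sum_{k<K}\mathbb E[J_k-1]
\le3\Lambda+\sum_{k<K}a_k\Big(\frac{\sigma_f\epsilon}{16}+6000\,\frac{\mu_k\Sigma^2}{N}\Big).\tag{8}
$$

*Proof.* Define

$$
U_t(u)=\frac{\beta_0}2\|u-w^0\|^2+\sum_{k<t}\Big(m_k(u)+\frac{\sigma_fa_k}2\|u-w^k\|^2\Big),\qquad Z_t=\int e^{-U_t}.
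$$

With $V_k=-\log\mathbb E_{\rho_k}e^{-m_k}$, we have $Z_{k+1}\le e^{-V_k}Z_k$.

Let $\delta=\sqrt\epsilon/(32\chi)$, and let $Q$ be the cube with center $w^*$ and side $2\delta/\sqrt n$. It lies in the ball of radius $\delta$ about $w^*$. Write $\mathbb E_Q$ for the uniform average over $Q$. Jensen's inequality gives $Z_t\ge|Q|\exp(-\mathbb E_QU_t)$, so

$$
\sum_{k<t}V_k\le\log\frac{Z_0}{|Q|}+\mathbb E_QU_t.\tag{9}
$$

Using $\Lambda\ge n$ and $r_0^2/\epsilon\le\chi^2$, we have

$$
\log\frac{Z_0}{|Q|}=\frac n2\log\frac{\pi n}{2\beta_0\delta^2}\le\frac n2\log(512\pi\chi^4)\le2\Lambda,
\qquad
\frac{\beta_0}2\mathbb E_Q\|u-w^0\|^2\le\Lambda .
$$

Let $g^*(I^k)$ be the minibatch average of $g^*$, and put

$$
\gamma_k=\nabla f(w^k;I^k)+g^*(I^k),\qquad
\tilde h_k(u)=h(u;I^k)-h(w^*;I^k)-\langle g^*(I^k),u-w^*\rangle\ge0 .
$$

Then $\Phi_k=\lambda_k+\tilde h_k$, where $\lambda_k(u)=\Phi_k(w^*)+\langle\gamma_k,u-w^*\rangle$. Apply Theorem 3 with the affine minorant $a_k\lambda_k$. The method does not need to know this minorant. We obtain

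$$
V_k\ge a_k\big(\Phi_k(w^*)+\langle\gamma_k,d_k\rangle-3000\mu_k\|\gamma_k\|^2\big)+\frac{J_k-1}{1000}.
$$

On the other hand, $m_k\le a_k\Phi_k$ and the symmetry of $Q$ give $\mathbb E_Qm_k\le a_k(\Phi_k(w^*)+\mathbb E_Q\tilde h_k)$. Substituting both bounds into (9) shows that, on every sample path and for every $t\le K$,

$$
\sum_{k<t}\Big(a_kY_k+\frac{J_k-1}{1000}\Big)\le3\Lambda,\tag{10}
$$

where

$$
Y_k=\langle\gamma_k,d_k\rangle-3000\mu_k\|\gamma_k\|^2-\mathbb E_Q\tilde h_k-\frac{\sigma_f}2\big(\|d_k\|^2+\delta^2\big).
$$

Let $\mathbb E_k$ denote expectation conditional on the history before $I^k$ is drawn. Put $\Delta_k=\langle\nabla f(w^k)-\nabla f(w^*),d_k\rangle\ge\sigma_f\|d_k\|^2$. Since $\mathbb E\zeta=0$ and $\nabla f(\cdot;I^k)$ is cocoercive,

$$
\mathbb E_k\langle\gamma_k,d_k\rangle=\Delta_k,\qquad
\mathbb E_k\|\gamma_k\|^2\le2L_f\Delta_k+\frac{2\Sigma^2}N .
$$

For $u\in Q$, convexity of $f$ gives

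$$
\mathbb E_k\tilde h_k(u)=h(u)-h(w^*)+\langle\nabla f(w^*),u-w^*\rangle\le F(u)-F(w^*)\le G\delta=\frac{\sigma_f\epsilon}{32}.
$$

Since $6000\mu_kL_f\le1/4$, these estimates imply

$$
\mathbb E_kY_k\ge\frac{\sigma_f}4\|d_k\|^2-\frac{\sigma_f\epsilon}{16}-6000\,\frac{\mu_k\Sigma^2}N .
$$

Finally, apply (10) at the stopping time $t=\min\{K,\inf\{k:\|d_k\|>R\}\}$, before which the $Y_k$ are integrable. Take expectations and let $R\to\infty$. Monotone convergence gives (8). ∎

### 3.1 Total complexity

We use a mixed stepsize policy, as in [1]: the stepsize is first constant and then decreases. Set

$$
\bar\beta=\frac{100\Lambda}\epsilon,\qquad
\bar\mu=\frac{N\sigma_f\epsilon}{10^6\,\Sigma^2},\qquad
\mu_k=\min\Big\{\frac1{24000L_f},\ \bar\mu\sqrt{\bar\beta/\beta_k}\Big\}.
$$

Let $K$ be the first index with $\beta_K\ge\bar\beta$. These sequences are deterministic.

**Theorem 5.** *Under Assumption 1, SPC-M with these stepsizes satisfies $\mathbb E\|\bar w-w^*\|^2\le\epsilon$. It draws*

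$$
K=\mathcal O\Big(\kappa\log\frac{100r_0^2}\epsilon+\frac{\Sigma^2}{N\sigma_f^2\epsilon}\Big)
$$

*minibatches, and its expected number of minibatch calls is at most $2K+50000\Lambda$.*

*Proof.* Since $\sigma_f\le L_f$, we have $\beta_{k+1}\le2\beta_k$. Therefore $\beta_K\le2\bar\beta$, and

$$
\sigma_f\mu_k\sqrt{\beta_k}=\frac{\beta_{k+1}-\beta_k}{\sqrt{\beta_k}}\le3\big(\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\big).\tag{11}
$$

An iteration with the constant stepsize multiplies $\beta_k$ by $1+1/(24000\kappa)$. There are $\mathcal O(\kappa\log(\bar\beta/\beta_0))$ such iterations, and $\bar\beta/\beta_0=100r_0^2/\epsilon$. By (11), every other iteration increases $\sqrt{\beta_k}$ by at least $\sigma_f\bar\mu\sqrt{\bar\beta}/3$, so there are at most $1+3/(\sigma_f\bar\mu)$ of them. This proves the bound on $K$.

Using (11) again,

$$
\sum_{k<K}a_k\mu_k\le\bar\mu\sqrt{\bar\beta}\sum_{k<K}\mu_k\sqrt{\beta_k}\le\frac{3\bar\mu\beta_K}{\sigma_f}.
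$$

Also $\sigma_f\sum_{k<K} a_k=\beta_K-\beta_0$, which lies between $0.99\beta_K$ and $\beta_K$. The right side of (8) is thus at most

$$
(0.03+0.0625+0.018)\,\epsilon\beta_K\le\frac{\epsilon\beta_K}8\le25\Lambda .
$$

By convexity, the first term of (8) gives

$$
\mathbb E\|\bar w-w^*\|^2\le\frac{4}{0.99\beta_K}\cdot\frac{\epsilon\beta_K}8\le\epsilon .
$$

The second term gives $\sum_k\mathbb E[J_k-1]\le25000\Lambda$. Each pass makes at most two minibatch calls, which finishes the proof. ∎

For $N=1$ and $\kappa\le n$, the initial phase is absorbed into $\Lambda$, and the total is $\mathcal O(T+\Lambda)$. With $N$ processors, a minibatch call is one parallel round. The number of rounds is then $\mathcal O(T/N+\Lambda)$, a linear speedup for all $N\le T/\Lambda$.

## 4 Comparison with stochastic subgradient methods

We say that a method *succeeds* on a problem if its output satisfies

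$$
\mathbb P\big(\|\hat w-w^*\|<4\sqrt\epsilon\big)\ge15/16 .
$$

By Markov's inequality, mean squared error at most $\epsilon$ implies success. Minibatch SGD makes one call per sample, and this remains so under clipping, momentum or preconditioning.

### 4.1 Lower bound

**Theorem 6.** *Let $n\ge2$, $r_0\ge12\sqrt\epsilon$, $G\ge\max\{\sigma_fr_0,\,250n\sigma_f\sqrt\epsilon\}$ and $q\in\{1,2,\dots,\infty\}$. Suppose that a randomized method makes at most $q$ calls on each sample, and that it succeeds on all problems satisfying Assumption 1 with $f(w;\xi)=\frac{\sigma_f}2\|w\|^2$. Then its worst-case expected number of samples is $\Omega(T+T\Lambda/q)$, and its worst-case expected number of calls is*

$$
\Omega\Big(T+\Lambda+\frac{T\Lambda}q\Big).
$$

*Proof.* Write $r=\sqrt\epsilon$, $w^0=0$ and $w=(x,u)\in\mathbb R\times\mathbb R^{n-1}$. Let

$$
M=\Big\lfloor\log_{16}\frac{\chi}{14\sqrt{n-1}}\Big\rfloor .
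$$

Since $\chi\ge250n$, the fraction exceeds $\sqrt\chi>16$. Hence $(n-1)M=\Omega(\Lambda)$.

**Construction.** Draw independent uniform signs $\varsigma$ and $\theta_{ij}$, for $i\le n-1$ and $j\le M$. Define

$$
G_j=\frac G2\,4^{1-j},\qquad\delta_j=\frac{3r\,4^{1-j}}{\sqrt{n-1}},\qquad
b_{j+1}=b_j+G_{j+1}\delta_j,\qquad c_{i,j+1}=c_{ij}+\theta_{ij}\delta_j,
$$

starting from $b_1=0$ and $c_{i1}=0$. Put $b=b_{M+1}$ and

$$
\ell_{ij}(u)=G_j\theta_{ij}(c_{ij}-u_i)-b_j,
$$

$$
H(x,u)=\max\Big\{\max_{i,j}\ell_{ij}(u)+8\sigma_fr|x|,\ \ -b-8\sigma_fr\varsigma x\Big\}.
$$

Finally, let $h(w;\xi)=\xi H(w)/p$, where $\xi$ is Bernoulli with mean $p=(1+T/144)^{-1}$. Then $F(w)=\frac{\sigma_f}2\|w\|^2+H(w)$.

When the first branch of $H$ is active, the oracle uses the lexicographically first maximizing pair $(i,j)$, together with $\operatorname{sgn}x$. Otherwise it uses the second branch.

**The assumptions hold.** Let $c=(c_{i,M+1})_i$, so that $\|c\|\le4r$. Geometric summation gives

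$$
\theta_{ij}(c_{i,M+1}-c_{ij})\ge\tfrac23\delta_j,\qquad b-b_j\le\tfrac4{15}G_j\delta_j .
$$

By the choice of $M$, we have $G_j\delta_j\ge336\sigma_fr^2$ for $j\le M$. Therefore

$$
\ell_{ij}(c)\le-b-\tfrac25G_j\delta_j\le-b-128\sigma_fr^2 .
$$

It follows that $F(8\varsigma r,c)=-b-32\sigma_fr^2+\frac{\sigma_f}2\|c\|^2$. The second branch of $H$ gives, for every $w$,

$$
F(w)\ge-b-32\sigma_fr^2+\frac{\sigma_f}2\|w-(8\varsigma r,0)\|^2 .
$$

Comparing the two shows that $\|w^*-(8\varsigma r,0)\|\le4r$. In particular, $\|w^*\|\le12r$ and $\varsigma x^*\ge4r$.

Within distance $r$ of $w^*$, the function $F$ is Lipschitz with constant $G/2+21\sigma_fr\le G$. Since $-\sigma_fw^*\in\partial H(w^*)$, we may take $g^*(\xi)=-\xi\sigma_fw^*/p$. This gives $\mathbb E\zeta=0$ and

$$
\mathbb E\|\zeta\|^2=\sigma_f^2\|w^*\|^2(1/p-1)\le\Sigma^2 .
$$

Thus Assumption 1 holds, and a successful method identifies $\varsigma$ with probability at least $15/16$.

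**Each call exposes few signs.** Put $B_{ij}(u)=G_j|u_i-c_{ij}|-b_j$. This function depends only on $\theta_{i1},\dots,\theta_{i,j-1}$, and

$$
\ell_{ij}\le B_{ij},\qquad B_{i,j+1}\le B_{ij},\qquad B_{ij}>-b\quad(j\le M).
$$

Moreover, $\ell_{ij}(u)=B_{ij}(u)$ for at least one of the two values of $\theta_{ij}$.

We answer a call at $(x,u)$ on a sample with $\xi=1$ by exposing signs as follows. For each row $i$ that is not exhausted, let $j(i)$ be its first unexposed index. Choose the smallest $i$ maximizing $B_{i,j(i)}(u)$, and expose $\theta_{i,j(i)}$. If the corresponding piece equals its bound, declare a *hit* and stop. Otherwise repeat. If no unexposed sign remains and there has been no hit, expose $\varsigma$.

After a hit, each unexposed piece is either smaller than the piece just found, or equal to it and later in lexicographic order. The second branch of $H$ is strictly smaller than the first. So the exposed signs determine the oracle's answer.

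Each exposure of a $\theta_{ij}$ is a hit with conditional probability at least $1/2$, and each call contains at most one hit. Let $C_1$ be the number of calls on samples with $\xi=1$. The expected number of exposed $\theta_{ij}$ is then at most $2\,\mathbb EC_1$.

**Counting.** Unless all $\theta_{ij}$ are exposed, the method has no information about $\varsigma$ and errs with probability at least $1/2$. Success therefore requires that all of them be exposed with probability at least $7/8$. Consequently

$$
\mathbb EC_1\ge\tfrac7{16}(n-1)M .
$$

Let $S$ be the number of samples on which a call is made, and let $S_1$ count those with $\xi=1$. Then $\mathbb ES_1\ge7/8$ and $S_1\ge C_1/q$. The value of $\xi$ is independent of the decision to make the first call on it, so $\mathbb ES_1=p\,\mathbb ES$. Hence

$$
\mathbb ES\ge\Big(1+\frac T{144}\Big)\max\Big\{\frac78,\ \frac{7(n-1)M}{16q}\Big\}.
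$$

The number of calls is at least $\max\{S,C_1\}$. Averaging over the signs yields instances with the stated costs. ∎

Taking $q=\infty$ shows that Theorem 5 is optimal for $N=1$ and $\kappa\le n$. Any method that uses only $\mathcal O(T)$ samples must be prepared to make $\Omega(\Lambda)$ calls on a single one. Letting $G\to\infty$ shows that the logarithmic dependence on $G$ cannot be removed, even in dimension two.

### 4.2 The product bound is attained with one call per sample

**Theorem 7.** *Let Assumption 1 hold, and let each $f(\cdot;\xi)$ be $\sigma_f$-strongly convex. There is a method that makes one call per sample and succeeds after $\mathcal O((1+T)\Lambda)$ calls.*

*Proof.* Define

$$
\psi(a)=\begin{cases}e^a,&a\le0,\\[2pt]1+\dfrac a{1+ea},&a\ge0,\end{cases}\qquad\phi=\log\psi .
$$

The function $\phi$ is concave, increasing and $1$-Lipschitz, and it satisfies $\phi(a)\ge a-4a^2$.

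If $y$ is centered and log-concave with $\omega=\mathbb Ey_+$, then Jensen's inequality and Lemma 2(a),(c) give

$$
\mathbb E\frac{y_+}{1+ey_+}\le\frac\omega{1+e\omega}\le\mathbb E(1-e^{-y_-}).
$$

Hence $\mathbb E\psi(y)\le1$.

Let $\tau=1000(\Sigma^2/\sigma_f+\sigma_f\epsilon)$, and let $\rho_0$ be uniform on the ball of radius $2r_0$ about $w^0$. Write $F(\cdot;\xi)=f(\cdot;\xi)+h(\cdot;\xi)$. At iteration $k$, take the mean $w^k$ of $\rho_k$, obtain $g_k\in\partial F(w^k;\xi_k)$ for a fresh sample, and set

$$
\rho_{k+1}(u)\propto\rho_k(u)\,\psi\big(\langle g_k,w^k-u\rangle/\tau\big).
$$

These densities are log-concave, and every normalizing factor is at most one.

Let $Q$ now be the ball of radius $\delta=\sqrt\epsilon/(32\chi)$ about $w^*$. Jensen's inequality gives

$$
\sum_{k<K}\mathbb E_Q\,\phi\big(\langle g_k,w^k-u\rangle/\tau\big)\le n\log(2r_0/\delta)\le3\Lambda.\tag{12}
$$

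Fix $u\in Q$. By convexity and strong convexity,

$$
\langle g_k,w^k-u\rangle/\tau\ge t+z-\tilde F/\tau,
$$

where

$$
t=\frac{\sigma_f\|d_k\|^2}{2\tau},\qquad z=\frac{\langle\zeta(\xi_k),w^k-u\rangle}\tau,\qquad
\tilde F=F(u;\xi_k)-F(w^*;\xi_k)-\langle\zeta(\xi_k),u-w^*\rangle\ge0 .
$$

Put $t_0=\sigma_f\epsilon/(2\tau)\le1/2000$. Conditionally on the past,

$$
\mathbb E_kz=0,\qquad\mathbb E_kz^2\le\frac{t+t_0}{250},\qquad\frac{\mathbb E_k\tilde F}{\tau}\le\frac{t_0}{16}.
$$

If $t\le1/16$, the quadratic lower bound on $\phi$ gives $\mathbb E_k\phi(t+z)\ge t/2-t_0/50$. If $t>1/16$, we use

$$
\phi(t+z)\ge\phi(t/2)-(z+t/2)_-\ge\phi(1/32)-\frac{z^2}{2t},
$$

which gives $\mathbb E_k\phi(t+z)\ge1/50$.

Since $\phi$ is increasing and $1$-Lipschitz, each summand in (12) has conditional expectation at least

$$
\min\Big\{\frac t2,\frac1{50}\Big\}-\frac{t_0}{10}\ \ge\ 8t_0\,\mathbf 1\{\|d_k\|\ge4\sqrt\epsilon\}-\frac{t_0}{10}.
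$$

Take $K=\lceil8\Lambda/t_0\rceil=\mathcal O((1+T)\Lambda)$, and output a uniformly random iterate among $w^0,\dots,w^{K-1}$. By (12), its failure probability is at most $(3/8+1/10)/8<1/16$. ∎

## 5 Conclusion

With finite variance only at the optimum, the statistical and geometric costs of (1) multiply for methods that evaluate each sample once. They add for methods that may revisit a sample adaptively. In particular, the rate of SPG-M can be attained for arbitrary convex nonsmooth terms with two calls per minibatch and an additive overhead.

These are oracle complexity results, with unoptimized constants. We have not analyzed the arithmetic cost of approximating the centroids, for which log-concave sampling [19] is the natural tool. The exact complexity for intermediate values of $q$, and the optimal initial phase for $\kappa>n$, remain open.
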